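# Path Covers with Prescribed Endpoints and Tours with Bounded Weights

Claude

*Autonomous unpublished manuscript*

### Abstract

*A standard way to build a tour is to cover the vertices with disjoint paths and then patch the paths together. Our main result shows that in a regular directed graph, the vertices at which patching takes place can be chosen in advance. Suppose that all indegrees and outdegrees equal d, and that every vertex has between K and 2K in-neighbors and between K and 2K out-neighbors in a set R, where C ln d ≤ K ≤ d/10 for an absolute constant C. Then the vertices can be covered by disjoint directed paths that all begin and end in R. Neither expansion nor a bound on the number n of vertices is assumed. In particular, a random set of density O((log n)/d) works with high probability, which is optimal up to a constant factor when ln n ≤ d ≤ n^{1−ε}. The proof is topological and does not give an efficient algorithm. We also give a polynomial-time (a+3)/4-approximation algorithm for the asymmetric traveling-salesman problem with arbitrary costs in an interval [1, a].*

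## 1 Introduction

A *path cover* of a directed graph is a collection of vertex-disjoint directed paths, possibly single vertices, that together contain every vertex. Fisher, Nemhauser, and Wolsey [11] and Kosaraju, Park, and Stein [14] approximate the longest tour by turning a cycle cover into a path cover and then joining the paths with arbitrary edges. They have no control over these last edges. We ask two questions about them: where must they go, and how much must they cost?

The *number* of paths needed to cover a d-regular graph on n vertices has been studied closely. For undirected graphs, Feige, Ravi, and Singh [10] obtained O(n/√d) paths, and Christoph, Draganić, Girão, Hurley, Michel, and Müyesser [8] obtained 2n/(d+1). The tight bound n/(d+1) was proved recently [21], as was the linear arboricity conjecture for large degree [6]. For directed graphs, O((n log d)/d) paths suffice [7]. Covers of this kind are also an ingredient in Hamiltonicity proofs for sparse graphs [3].

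Much less is known about the *location* of the endpoints. The closest result we know is in [8]: a d-regular undirected graph has a random path cover in which each vertex is an endpoint with probability O(1/d). Such a bound cannot confine the endpoints to a given sparse set.

In this paper, we show that they can be confined. Call a vertex set R *K-regular* if every vertex has between K and 2K in-neighbors in R, and between K and 2K out-neighbors in R. Suppose that 10⁷ ln d ≤ K ≤ d/10 and that all indegrees and outdegrees lie between d − K/100 and d. We prove that **every K-regular set contains all the endpoints of some path cover** (Theorem 1). The set may be chosen by an adversary, and its density may be as small as O((log d)/d), however large n is. Undirected graphs are covered by replacing each edge with a 2-cycle. We do not reduce the number of paths below the known bounds; what is new is the control over where they end.

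The proof applies the topological Hall theorem of Aharoni and Haxell [1] and Meshulam [16] to the complex of directed forests. That complex was studied by Kozlov [15] and Engström [9]. Topological methods have been used to decompose graphs into forests by Kaiser, Montassier, and Raspaud [12]. We bound the connectivity of the complex by a domination parameter. The main difficulty is that both ends of every path must be controlled, which leaves no room for error in Hall's condition. We overcome it with a sampling lemma, whose counting argument is in the spirit of Sapozhenko's graph containers [20].

Our second result concerns cost. Kosaraju et al. observed that a ρ-approximation for the longest tour in a directed graph (Max ATSP) gives a (ρ + (1−ρ)a)-approximation for the shortest tour when costs lie in [1, a]. Their ρ = 38/63 has since been raised to 2/3 by Kaplan, Lewenstein, Shafrir, and Sviridenko [13] and to 7/10 by Paluch [18]. We obtain the ratio (a+3)/4 (Theorem 2). For costs in [1, 2], this improves 13/10 to 5/4, a ratio that Bläser [5] obtained when every cost is exactly 1 or 2. The algorithm adapts Paluch's algorithm for weights zero and one [17], which uses the half-edges of [19]. The new ingredient is a penalty on the lighter edge of each 2-cycle.

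## 2 Prescribing the Endpoints of a Path Cover

Throughout this section, D = (V, E) is a directed graph without loops or parallel edges; 2-cycles are allowed. We assume that

$$d\ge 2,\qquad k=10^4\ln d,\qquad 1000k\le K\le d/10 .$$

In particular d > 10⁹. All indegrees and outdegrees lie in [d − K/100, d], and R is a K-regular set. We write N⁺(X) and N⁻(X) for the sets of out-neighbors and in-neighbors of vertices of X, and e(J, U) for the number of edges from J to U.

The construction has three steps.

**Step 1.** Choose a sparse set Q that meets the in-neighborhoods of D robustly.

**Step 2.** Give each vertex of Q a predecessor in R, and designate some further vertices of R as first vertices of paths.

**Step 3.** Choose all remaining edges at once, using the topological Hall theorem.

We use the Chernoff bounds and the general Lovász local lemma [2]. We also use the standard fact that a graph of maximum degree Δ has at most (eΔ)^j connected vertex sets of size j containing a given vertex.

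### 2.1 The Complex of Branchings

For a simplicial complex 𝒦, let η(𝒦) be the largest j such that the reduced rational homology of 𝒦 vanishes in all dimensions up to j − 2. Thus η ≥ 0 always, η ≥ 1 if 𝒦 has a vertex, and η = ∞ for a nonempty simplex. By the Künneth formula, η of a join is at least the sum of the values of η for its factors. For any vertex z of 𝒦, the Mayer–Vietoris sequence gives

$$\eta(\mathcal K)\ \ge\ \min\{\eta(\mathcal K-z),\ \eta(\mathrm{lk}\,z)+1\}. \tag{1}$$

**Lemma 1 (Topological Hall Theorem [1, 16])** Let the vertices of 𝒦 be partitioned into classes Z₁, …, Z_m. Suppose that for every nonempty I ⊆ {1, …, m}, the subcomplex induced on the classes Z_i with i ∈ I has η ≥ |I|. Then some face of 𝒦 contains one vertex from each class.

A *branching* in a loopless directed multigraph H is a set of edges that contains no directed cycle and enters each vertex at most once. The branchings form a simplicial complex ℬ(H), whose vertices are the edges of H.

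**Lemma 2** For every vertex set W of H, we have η(ℬ(H)) ≥ |N⁺(W) ∖ W|, where the neighborhood is taken in H.

**Proof** We use induction on the number of edges. Let X = N⁺(W) ∖ W, and assume X ≠ ∅. For each x ∈ X, mark one edge from W to x. If all edges are marked, then ℬ(H) is a nonempty simplex and we are done.

Otherwise let z = (a, u) be an unmarked edge. By induction, η(ℬ(H) − z) ≥ |X|. The link of z is ℬ(H′), where H′ is obtained by deleting all edges that enter u, identifying u with a, and deleting loops. Let W′ be the image of W in H′.

Every vertex of X ∖ {a, u} lies in N⁺(W′) ∖ W′. If both a and u belong to X, then so does the merged vertex, because the marked edge entering a survives. Hence |N⁺(W′) ∖ W′| ≥ |X| − 1. Induction and (1) complete the proof. ■

### 2.2 Choosing the Sample

In Step 3, no edge under consideration will enter Q, so vertices of Q can be put in the set W of Lemma 2 at no cost. Hall's condition, however, requires us to withstand the deletion of the edges leaving an arbitrary set J. The next lemma limits the damage that J can do. For vertex sets J and U, define

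$$b(J,U)=d|J|-e(J,U).$$

This is an upper bound on the number of edges from J to vertices outside U.

**Lemma 3** There is a set Q ⊆ V with the following properties.

(a) Every vertex has at most 2k in-neighbors and at most 2k out-neighbors in Q.

(b) Suppose that X can be ordered so that each of its vertices has at least d/5 in-neighbors that are not in-neighbors of earlier ones. Then |Q ∩ N⁻(X)| ≥ k|X|/10.

(c) Suppose that every vertex of U has at least d/2 in-neighbors in J, that every vertex of J has at most d − 200k out-neighbors in U, and that Q ∩ N⁻(U) ⊆ J. Then |N⁻(U) ∖ J| ≤ b(J, U)/8.

**Proof** Let D\* be the bipartite graph with a tail copy and a head copy of each vertex, and one edge for each edge of D. Call a pair (J, U) *connected* if the tail copies of J and the head copies of U induce a connected subgraph of D\*.

For an integer m ≥ 1, let 𝒰_m be the family of nonempty sets U for which there is a set J such that

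- (J, U) is connected,
- every vertex of U has at least d/2 in-neighbors in J, and
- b(J, U) ≤ md and |J| ≤ md/(200k).

We first show that *a given vertex u₀ belongs to at most d^{25m} sets of 𝒰_m.*

Fix such a set U and a corresponding J. Put each vertex of J in a set A independently with probability k/d. Let Ũ be the set of vertices with at least 0.4k in-neighbors in A. A vertex of U is missing from Ũ with probability at most e^{−k/100}. A vertex with at most 0.3d in-neighbors in J belongs to Ũ with probability at most e^{−k/100}. At most 10m/3 vertices outside U have more than 0.3d in-neighbors in J. Since |N⁺(J)| ≤ md², the expectation of |A| + |U △ Ũ| is at most

$$m/200+10m/3+md^2e^{-k/100}\ \le\ 4m .$$

Fix an outcome that attains this bound. Let Γ consist of the tail copies of A and the head copies of (U △ Ũ) ∪ {u₀}. Then |Γ| ≤ 5m. The set Γ determines U, once we know whether u₀ lies in U △ Ũ.

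Each head in U is within distance 1 of Γ. Each tail in A is adjacent to a head in U, and each head in Ũ is adjacent to a tail in A. As (J, U) is connected, Γ is therefore connected in the fourth power of D\*, which has maximum degree at most 2d⁴. So there are at most 2∑_{j≤5m}(2ed⁴)^j ≤ d^{25m} choices for U, as claimed.

Now put each vertex in Q independently with probability k/d. We define three kinds of bad events, each with a *size* m.

1. Some given in-neighborhood or out-neighborhood contains more than 2k vertices of Q. These events have size 1.

2. Let X be a set of m vertices that is connected under the relation of sharing an in-neighbor, with |N⁻(X)| ≥ md/5. The event is that |Q ∩ N⁻(X)| < km/10.

3. For U ∈ 𝒰_m, let Z(U) be the set of vertices in N⁻(U) with fewer than d/2 out-neighbors in U. If |Z(U)| ≥ md/20, fix a subset of Z(U) with ⌈md/20⌉ elements. The event is that this subset contains at most 2m vertices of Q.

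An event of size m depends on at most md of the random choices. By the Chernoff bounds, its probability is at most e^{−km/160} ≤ d^{−31m}. Each choice affects at most d^{27m} events of size m: there are at most 2d of the first kind, d(ed²)^m of the second, and d·d^{25m} of the third.

Give each event of size m the weight x = d^{−30m}. The events affected by one choice have total weight at most 2d^{−3}. Hence the product of 1 − x over the events that share a choice with a given event of size m is at least (1 − 2d^{−3})^{md} ≥ d^{−m}. The local lemma yields a set Q for which no bad event occurs.

Property (a) is immediate. For (b), split X into components under the relation of sharing an in-neighbor. Each component X′ satisfies |N⁻(X′)| ≥ |X′|d/5, and the sets N⁻(X′) are disjoint. Now use the events of the second kind.

Suppose that (c) fails. The quantity b is nonnegative and additive over the components of (J, U), and |N⁻(U) ∖ J| is subadditive. Each component inherits the hypotheses. We may therefore assume that (J, U) is connected.

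Write b = b(J, U) and m = ⌈b/d⌉. We have b ≥ 200k|J| and |J| ≥ d/2, so U ∈ 𝒰_m and m ≤ 2b/d. Counting edges gives |U| ≤ 2|J|. Thus at most 2|U| ≤ 4|J| ≤ b/40 vertices have d/2 or more out-neighbors in U, and

$$|Z(U)|\ \ge\ b/8-b/40\ \ge\ md/20 .$$

On the other hand, every vertex of Q ∩ Z(U) lies in J and contributes more than d/2 to b. So |Q ∩ Z(U)| ≤ 2m, and an event of the third kind occurs. This is a contradiction. ■

### 2.3 Building the Paths

We now carry out Step 2. Choose subsets R₁ and R₂ of R such that every in-neighborhood and every out-neighborhood contains

- between K/200 and K/40 vertices of R₁, and
- between K/5 and 3K/5 vertices of R₂.

Such sets exist by the local lemma. Sample R at rates 1/100 and 1/4; each requirement then fails with probability at most d^{−10} and depends on O(d²) others.

Every vertex of Q has at least K/200 − 2k ≥ 2k in-neighbors in R₁ ∖ Q, and every vertex has at most 2k out-neighbors in Q. By Hall's marriage theorem, there are distinct vertices π(q) ∈ R₁ ∖ Q, for q ∈ Q, such that each (π(q), q) is an edge. Define

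$$P=\pi(Q),\qquad S=Q\cup P\cup R_2,\qquad V_{\rm out}=V\setminus P,\qquad V_{\rm in}=V\setminus S .$$

Note that Q ⊆ V_out. For I ⊆ V_out, let H_I be the graph formed by the edges of D from I to V_in.

The next two lemmas supply Hall's condition for Step 3.

**Lemma 4** If I ⊆ V ∖ R, then η(ℬ(H_I)) ≥ |I|.

**Proof** Let i_u be the number of in-neighbors in I of a vertex u ∈ V_in. Since u has at least K in-neighbors in R, we have i_u ≤ d − K. Each vertex has at most 2k + K/40 + 3K/5 ≤ 0.63K out-neighbors in S. Hence ∑_u i_u ≥ (d − 0.64K)|I|.

Put each vertex of I in W independently with probability p = (4 ln d)/d. By concavity, u belongs to N⁺(W) with probability

$$1-(1-p)^{i_u}\ \ge\ \frac{i_u}{d-K}\left(1-(1-p)^{d-K}\right)\ \ge\ \frac{i_u}{d-K}\left(1-\frac1d\right).$$

The expectation of |N⁺(W)| − |W|, with the neighborhood taken in H_I, is therefore at least

$$\left[\left(1+\frac{0.36K}{d}\right)\left(1-\frac1d\right)-\frac{4\ln d}{d}\right]|I|\ \ge\ |I| .$$

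Now apply Lemma 2. ■

**Lemma 5** If I ⊆ V_out and J = V_out ∖ I, then η(ℬ(H_I)) ≥ |V_in| − |J|.

**Proof** We look for W ⊆ I such that all but at most |J| vertices of V_in lie in N⁺(W) ∖ W. The result then follows from Lemma 2.

First put Q ∖ J in W. This costs nothing, since Q is disjoint from V_in. Let U be the set of vertices of V_in that have no in-neighbor in Q ∖ J. Then Q ∩ N⁻(U) ⊆ J.

For u ∈ U, let j_u be its number of in-neighbors in J. Call u *heavy* if j_u ≥ d/2, and *light* otherwise. We dominate the two kinds separately. In each case, the *cost* is the number of vertices added to W plus the number of vertices of that kind left without an in-neighbor in W. It suffices to show that the two costs sum to at most |J|.

Let U_h be the set of heavy vertices, and put b = b(J, U_h) and d₁ = d − K/25. Every vertex has at least K/5 ≥ 200k out-neighbors in R₂, none of them in V_in. Thus

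$$b\ \ge\ K|J|/5. \tag{2}$$

Every vertex has at least d − K/100 − K/40 ≥ d₁ in-neighbors in V_out. So u has at least d₁ − j_u in-neighbors in I.

*Heavy vertices.* Lemma 3(c) applies to (J, U_h) and gives |N⁻(U_h) ∩ I| ≤ b/8. Add each vertex of this set to W independently with probability 2/d₁.

A heavy vertex u remains undominated with probability at most j_u/d₁. This is trivial if j_u ≥ d₁. Otherwise y = 1 − j_u/d₁ lies in (0, 1/2], and the probability is at most e^{−2y} ≤ 1 − y.

By (2), e(J, U_h) = d₁|J| + K|J|/25 − b ≤ d₁|J| − 4b/5. Some outcome therefore has cost at most

$$\frac{b}{4d_1}+\frac{e(J,U_h)}{d_1}\ \le\ |J|-\frac{b}{2d}. \tag{3}$$

*Light vertices.* Each light vertex has at least 2d/5 in-neighbors in I. Choose a maximal sequence X of light vertices in which each has at least d/5 in-neighbors in I that are not in-neighbors of earlier ones. Let Y = N⁻(X) ∩ I, so that |Y| ≤ d|X|.

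By maximality, every light vertex has at least d/5 in-neighbors in Y. In particular, there are at most 5d|X| light vertices. Add each vertex of Y to W independently with probability (10 ln d)/d. A light vertex remains undominated with probability at most d^{−2}, so some outcome has cost at most 11|X| ln d.

It remains to bound |X|. By Lemma 3(b),

$$k|X|/10\ \le\ |Q\cap N^-(X)|\ \le\ |Q\cap J| .$$

At most 2b/d vertices of J have fewer than d/2 out-neighbors in U_h. By Lemma 3(a), the inequality |U_h| ≤ 2|J|, and (2), the number of vertices of Q with at least d/2 out-neighbors in U_h is at most

$$\frac{2k|U_h|}{d/2}\ \le\ \frac{8k|J|}{d}\ \le\ \frac{40k}{K}\cdot\frac bd\ \le\ \frac bd .$$

So |Q ∩ J| ≤ 3b/d and |X| ≤ 30b/(kd). The cost for the light vertices is at most 330b(ln d)/(kd) ≤ b/(2d). Adding this to (3) gives at most |J|. ■

**Theorem 1** Let d ≥ 2 and 10⁷ ln d ≤ K ≤ d/10. Let D be a directed graph without loops or parallel edges, all of whose indegrees and outdegrees lie between d − K/100 and d. For every K-regular set R, there is a path cover of D in which every path begins and ends in R.

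**Proof** Let t = |V_out| − |V_in| = |S ∖ P|. Start with the edges of D from V_out to V_in. Add t dummy vertices, each with an edge entering it from every vertex of R ∖ P and no edges leaving it. Call the resulting graph H, and partition its edges by their tails. There is one class for each vertex of V_out.

We check the hypothesis of Lemma 1 for ℬ(H) and a nonempty set I ⊆ V_out. If I ∩ R = ∅, the induced subcomplex is ℬ(H_I), and Lemma 4 applies. Otherwise, since no cycle passes through a dummy vertex, the induced subcomplex is the join of ℬ(H_I) with t nonempty discrete sets. By Lemma 5, its value of η is at least

$$|V_{\rm in}|-|V_{\rm out}\setminus I|+t=|I| .$$

Thus H has a branching with exactly one edge leaving each vertex of V_out. There are only |V_in| + t = |V_out| possible heads, so this branching enters every vertex of V_in. Delete the dummy vertices, and add the edges (π(q), q) for q ∈ Q.

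All indegrees and outdegrees are now at most 1. No cycle uses an added edge, because no edge enters P. We therefore have a path cover. The vertices with no entering edge lie in P ∪ R₂ ⊆ R. The vertices with no leaving edge were joined to dummy vertices, so they too lie in R. ■

The tolerance for irregular degrees is optimal up to a constant factor. For integers d and K, take the complete bipartite graph with sides of sizes d and d − 3K, with every edge in both directions. Let R contain K vertices from each side. Then R is K-regular, but every path cover has at least 3K > |R| paths.

### 2.4 Consequences

Call R an *endpoint set* if it contains all the endpoints of some path cover. Any superset of an endpoint set is again one. A directed graph is *d-regular* if all its indegrees and outdegrees equal d. The constants below are absolute.

**Corollary 1** In a d-regular directed graph on n vertices, a random set containing each vertex independently with probability min{1, C(ln n)/d} is an endpoint set with probability at least 1 − 1/n.

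**Proof** Take K = 10⁷ ln n and C = 10⁸. If the probability is 1, there is nothing to prove. Otherwise K < d/10, and the set contains a random set of density 3K/(2d). By the Chernoff and union bounds, that subset is K-regular with probability at least 1 − 1/n. ■

For fixed ε > 0 and ln n ≤ d ≤ n^{1−ε}, this density is optimal up to a constant factor. In a disjoint union of complete directed graphs on d + 1 vertices, a random set of density ln(n/(d+1))/(4(d+1)) misses an entire component with high probability.

If we may choose the sets ourselves, the dependence on n disappears.

**Corollary 2** For d ≥ 2, the vertices of every d-regular directed graph can be partitioned into Ω(d/log d) endpoint sets.

**Proof** Take K = 10⁷ ln d. If K > d/100, then d is bounded and one class suffices. Otherwise assign the vertices uniformly at random to ⌊2d/(3K)⌋ classes. Each requirement for K-regularity fails with probability at most d^{−10} and depends on O(d³) others, so the local lemma applies. ■

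Regularity is needed only in a fractional sense. A *fractional cycle cover* is a nonnegative function x on the edges, with total value 1 leaving and 1 entering each vertex.

**Corollary 3** Let d ≥ 2 and K be integers with 10⁷ ln d ≤ K ≤ d/10. Suppose that a directed graph without loops or parallel edges has a fractional cycle cover x with all values at most 1/d. Suppose also that each vertex sends between K/d and 2K/d of its value to R, and receives between K/d and 2K/d from R. Then R is an endpoint set.

**Proof** The conditions on d·x are those of a network flow with integer bounds. Hence they have a 0–1 solution. This is a spanning d-regular subgraph in which R is K-regular. ■

## 3 Approximating Tours with Bounded Weights

We now turn to the cost of patching. Let w be a nonnegative weight function on a complete directed graph with n vertices. For now, let n ≥ 4 be even. Define

$$\hat w(u,v)=\max\{w(u,v),w(v,u)\},\qquad w'=2w-\hat w .$$

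The weight w′ agrees with w on the heavier edge of each 2-cycle, and penalizes the lighter edge by the difference of the two weights.

We use the Path-Coloring Lemma of Kosaraju et al. [14]; a proof appears in [4].

**Lemma 6** Let a directed graph have no 2-cycles, indegrees and outdegrees at most 2, and total degrees at most 3. Then its edges can be split, in polynomial time, into two sets of vertex-disjoint paths.

The lemma extends to parallel edges. Subdivide one edge of each parallel pair. Both halves must differ in color from the other edge of the pair, so they receive the same color.

**Step 1.** Find a perfect matching M of the vertices that has maximum weight under ŵ.

**Step 2.** Build an undirected graph with nodes v⁺ and v⁻ for each vertex v.

- For each ordered pair (u, v) with {u, v} ∉ M, add an *ordinary* edge u⁺v⁻ of weight w′(u, v).
- For each {u, v} ∈ M, add nodes g_u and g_v, joined by an edge of weight 0. Add edges g_u u⁺ and g_v v⁻, each of weight w′(u, v)/2. Add edges g_u u⁻ and g_v v⁺, each of weight w′(v, u)/2.

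Find a maximum-weight perfect matching L in this graph.

**Step 3.** Form a directed multigraph G. Include (u, v) for each ordinary edge u⁺v⁻ of L. For each {u, v} ∈ M, include

- the heavier of (u, v) and (v, u), if g_u g_v ∈ L;
- two copies of (u, v), if g_u u⁺ and g_v v⁻ are in L, and symmetrically for (v, u);
- one copy each of (u, v) and (v, u), if L matches g_u and g_v to nodes of the same sign.

In every case, each vertex has total degree 3, and indegree and outdegree at most 2. So the 2-cycles of G are vertex-disjoint, and each vertex of a 2-cycle has one further edge.

**Step 4.** Whenever the further edge at u enters a 2-cycle on {u, v} and the further edge at v leaves it, replace the 2-cycle by two copies of (u, v).

**Step 5.** Split G into two sets of vertex-disjoint paths, and patch the heavier set into a tour.

**Lemma 7** Step 5 can be carried out in polynomial time.

**Proof** Step 4 preserves the degree bounds. After it, the two further edges of each 2-cycle both enter it or both leave it. Contract each such 2-cycle to a vertex, which is a sink or a source, and apply Lemma 6.

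Consider a contracted sink {u, v}; sources are symmetric. The edges entering u and v have different colors. Give (u, v) the color of the edge entering u, and give (v, u) the other color. The degree conditions hold in each color. No monochromatic cycle arises, since no edge leaves {u, v}. ■

**Lemma 8** For every tour T, the algorithm returns a tour of weight at least w(T) − ŵ(T)/4.

**Proof** The tour T splits into two perfect matchings, so ŵ(M) ≥ ŵ(T)/2. It uses at most one edge between any two vertices, so it defines a perfect matching of weight w′(T) in Step 2. Hence w′(L) ≥ w′(T).

We claim that w(G) ≥ ŵ(M) + w′(L) after Step 4. The edges placed on a pair {u, v} ∈ M have weight exactly ŵ(u, v) plus the weight of the edges of L at g_u and g_v. This follows from

$$2w(u,v)=\hat w(u,v)+w'(u,v),\qquad w(u,v)+w(v,u)=\hat w(u,v)+\tfrac12\big(w'(u,v)+w'(v,u)\big).$$

Step 4 leaves these edges alone. If they form a 2-cycle, then L matches g_u and g_v to nodes of the same sign, so the two further edges both enter or both leave.

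Every ordinary edge has w ≥ w′. If Step 4 replaces an ordinary 2-cycle, the two new edges have total weight at least

$$2\min\{w(u,v),w(v,u)\}=w'(u,v)+w'(v,u).$$

This proves the claim. The heavier set of paths therefore has weight at least

$$\tfrac12\left(\tfrac12\hat w(T)+2w(T)-\hat w(T)\right)=w(T)-\tfrac14\hat w(T).$$

Patching adds only nonnegative weight. ■

**Theorem 2** For Max ATSP with weights in [0, 1], a tour of weight at least OPT − n/4 can be found in polynomial time. For the asymmetric traveling-salesman problem with costs in [1, a], there is a polynomial-time (a+3)/4-approximation algorithm. The triangle inequality is not required.

**Proof** For even n ≥ 4, the first statement follows from Lemma 8, since ŵ(T) ≤ n. For odd n ≥ 5, try contracting each edge in turn and keep the best resulting tour. Contracting an edge of an optimal tour gives a loss of at most (n−1)/4. Smaller instances are solved directly.

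For costs c in [1, a] with a > 1, apply the first statement to w = (a − c)/(a − 1). The resulting tour costs at most (a−1)n/4 more than an optimal one, and every tour costs at least n. ■

## 4 Concluding Remarks

Theorem 1 is an existence theorem, and we do not know how to find its path cover in polynomial time. The logarithm is needed for random sets, but we do not know whether it is needed for K-regular ones. A sufficiently large constant K may be enough.

Theorem 2 falls short of a 3/4-approximation for Max ATSP with arbitrary weights. The bound of Lemma 8 gives that ratio when some optimal tour always uses a heaviest edge of each 2-cycle, but it is weaker in general.

## References

[1] R. Aharoni and P. Haxell. Hall's theorem for hypergraphs. *Journal of Graph Theory*, 35:83–88, 2000.

[2] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.

[3] B. Bedert, N. Draganić, A. Müyesser, and M. Pavez-Signé. The Lovász conjecture holds for moderately dense Cayley graphs. arXiv:2603.08675, 2026.

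[4] M. Bläser. An 8/13-approximation algorithm for the asymmetric maximum TSP. *Journal of Algorithms*, 50:23–48, 2004.

[5] M. Bläser. A 3/4-approximation algorithm for maximum ATSP with weights zero and one. In *Proceedings of APPROX*, 2004.

[6] Chen, Folz, and Shan. A proof of the linear arboricity conjecture for graphs with large constant maximum degree. arXiv:2612.40224.

[7] M. Christoph, N. Draganić, A. Girão, E. Hurley, L. Michel, and A. Müyesser. Cycle-factors of regular graphs. Preprint, 2025.

[8] M. Christoph, N. Draganić, A. Girão, E. Hurley, L. Michel, and A. Müyesser. New bounds for linear arboricity and related problems. arXiv:2507.20500, 2025.

[9] A. Engström. Complexes of directed trees and independence complexes. *Discrete Mathematics*, 309:3299–3309, 2009.

[10] U. Feige, R. Ravi, and M. Singh. Short tours through large linear forests. In *Proceedings of IPCO*, 2014.

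[11] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for finding a maximum weight Hamiltonian circuit. *Operations Research*, 27:799–809, 1979.

[12] T. Kaiser, M. Montassier, and A. Raspaud. Covering a graph by forests and a matching. arXiv:1007.0316, 2010.

[13] H. Kaplan, M. Lewenstein, N. Shafrir, and M. Sviridenko. Approximation algorithms for asymmetric TSP by decomposing directed regular multigraphs. *Journal of the ACM*, 52:602–626, 2005.

[14] S. R. Kosaraju, J. K. Park, and C. Stein. Long tours and short superstrings. In *Proceedings of FOCS*, pages 166–177, 1994.

[15] D. N. Kozlov. Complexes of directed trees. *Journal of Combinatorial Theory, Series A*, 88:112–122, 1999.

[16] R. Meshulam. Domination numbers and homology. *Journal of Combinatorial Theory, Series A*, 102:321–330, 2003.

[17] K. Paluch. Maximum ATSP with weights zero and one via half-edges. *Theory of Computing Systems*, 62:319–336, 2018.

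[18] K. Paluch. New approximation algorithms for maximum asymmetric traveling salesman and shortest superstring. arXiv:2005.10800.

[19] K. Paluch, K. Elbassioni, and A. van Zuylen. Simpler approximation of the maximum asymmetric traveling salesman problem. In *Proceedings of STACS*, 2012.

[20] A. A. Sapozhenko. On the number of connected subsets with given cardinality of the boundary in bipartite graphs. *Metody Diskretnogo Analiza*, 45:42–70, 1987. In Russian.

[21] Path partitions of regular graphs via fixed-endpoint rotations. arXiv:2612.43774.
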